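# A short proof of the convergence of products of random probability matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider independent identically distributed $D\times D$ probability matrices whose elements share one distribution. I give a short proof of Wang's theorem that the rows of their products merge exponentially fast, the left product converging almost surely and the right product in distribution. The proof follows the smallest element of one column and averages one inequality. It assumes that some finite product has a positive column with positive probability. This assumption, absent from the original statement, is necessary, and it is automatic if the elements are almost surely nonzero or the rows are independent. Exact conditions are given for the limit to be positive and for the right product to keep changing. For $D=2$ with independent uniform rows, the parabolic law of the limit follows from a change of variables.

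**Key words:** random probability matrix, left and right products, exponential convergence

Products of random matrices are usually studied through their growth rates [1]. Products of probability matrices do not grow, and the question is instead whether their rows become equal. There are two lines of work on it. The first treats a fixed sequence of matrices. It rests on the contraction estimates of Markov, Doeblin and Hajnal [2–5], and short modern proofs use Doeblin's decomposition [6] or random maps [7]. The second, begun by Rosenblatt [8], treats independent identically distributed factors. Under positivity assumptions, almost sure convergence of the left product is proved in [9,10], and exponential estimates for both products in [11]. Wang [12] stated the exponential convergence for matrices whose elements all have the same distribution, and argued from the eigenvalues of the factors.

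In this note I use the equality of the distributions to shorten the proof. A probability matrix has nonnegative elements and unit row sums. It is *doubly stochastic* if its column sums also equal $1$. A column or a matrix is *positive* if all its elements are strictly positive. Write
$$
A(n)=T_n\cdots T_2T_1,\qquad B(n)=T_1T_2\cdots T_n
$$
for the left and right products, $A_n(i,j)$ and $B_n(i,j)$ for their elements, $\langle\cdot\rangle$ for the average, and $J$ for the matrix with all elements $1/D$.

Wang's Proposition 1 asserts that the rows merge, that the limit is positive, and that the right product keeps changing. Each assertion needs a proviso, as three examples with identically distributed elements show.

- For uniformly random permutation matrices, the rows never merge.
- If the rows are independent uniformly chosen coordinate vectors, the limit contains zeros.
- If the rows are $(x,1-x)$ and $(1-x,x)$, with $x$ uniform in $[0,1]$, the right product converges to $J$.

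In the following version each proviso is necessary as well as sufficient, so each assertion is proved in every case in which it is true.

**Proposition 1:** Let $D\ge2$, and let $T_1,T_2,\ldots$ be independent identically distributed $D\times D$ probability matrices whose elements all have the same distribution. Any dependence within a matrix is allowed. Suppose that, for some $m\ge1$ and some column $l$,
$$
c=\Big\langle \min_i A_m(i,l)\Big\rangle>0. \tag{1}
$$

(i) There is a random probability vector $(a(1),\ldots,a(D))$ such that $A(n)$ converges almost surely, and $B(n)$ in distribution, to the matrix with this vector in every row. For all $i,j$, each of the errors
$$
|A_n(i,j)-a(j)|,\qquad |B_n(i,j)-B_n(1,j)| \tag{2}
$$
has average at most $(1-c)^{\lfloor (n-1)/m\rfloor}$ for $n\ge1$, and is almost surely $o(e^{-\lambda n})$ for every $\lambda<-m^{-1}\ln(1-c)$.

(ii) The $a(j)$ are almost surely all positive if and only if $T_1$ almost surely has no zero column and some $A(r)$ is positive with positive probability.

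(iii) If $T_1$ is almost surely doubly stochastic, both products converge almost surely to $J$. Otherwise $B(n)$ almost surely has no limit.

Conversely, if the differences between the rows of either product tend to zero in probability, then (1) holds for some $m$ and $l$.

If the common distribution has no atom at $0$, as in every model of [12], then (1) and the conditions in (ii) hold with $m=r=1$. Condition (1) also holds with $m=1$ whenever the rows of $T_1$ are independent, since each element is positive with positive probability.

The case $D=2$ shows what to look for. Let $x_k(1),x_k(2)$ form the first column of $T_k$. As in [12],
$$
A_n(1,1)-A_n(2,1)=\prod_{k=1}^n\,[x_k(1)-x_k(2)].
$$
For independent uniform $x_k(i)$, the law of large numbers gives the almost sure decay rate $-\int_0^1 2(1-u)\ln u\,du=3/2$. This product formula is special to $D=2$, but there is another way to view it. The two elements of the column always have average $1/2$, and their minimum can only rise. They must therefore merge if the average of the minimum climbs to $1/2$. This view works for every $D$.

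*Proof of (i).* The elements of a row of $T_k$ have equal averages and sum to $1$. Thus $\langle T_k\rangle=J$, and independence gives $\langle A(n)\rangle=J^n=J$ for $n\ge1$.

Fix $j$, and put $y_n(i)=A_n(i,j)$ and $\mu_n=\min_i y_n(i)$. Each $y_{n+1}(i)$ is a weighted mean of the $y_n(k)$, so $\mu_n$ increases to a limit $a(j)$. The average gap
$$
g_n=\langle y_n(i)-\mu_n\rangle=\frac1D-\langle\mu_n\rangle \tag{3}
$$
is the same for every $i$.

The matrix $P=T_{n+m}\cdots T_{n+1}$ is independent of $A(n)$ and is distributed as $A(m)$. All terms of the sum
$$
y_{n+m}(i)-\mu_n=\sum_k P(i,k)\,[y_n(k)-\mu_n]
$$
are nonnegative. Keep only the term $k=l$ and minimize over $i$:
$$
\mu_{n+m}-\mu_n\ \ge\ \Big[\min_i P(i,l)\Big]\,[y_n(l)-\mu_n]. \tag{4}
$$
The average of (4) reads $g_n-g_{n+m}\ge c\,g_n$. Hence
$$
g_n\le \frac1D\,(1-c)^{\lfloor (n-1)/m\rfloor}. \tag{5}
$$

Each of $y_n(1),\ldots,y_n(D),a(j)$ lies above $\mu_n$, by at most $g_n$ on average; for $a(j)$ this holds because $\langle a(j)\rangle=\lim\langle\mu_n\rangle\le1/D$. So the distance between any two of them has average at most $2g_n$. Since $B(n)$ is distributed as $A(n)$ and $2/D\le1$, both errors in (2) obey the stated bound.

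If $X_n$ is either error and $\lambda<-m^{-1}\ln(1-c)$, then $\sum_n e^{\lambda n}X_n$ has finite average, so its terms tend to zero almost surely. In particular $A(n)$ converges almost surely to the stated matrix, which is therefore a probability matrix, and $B(n)$ converges to it in distribution. ∎

This is the whole convergence proof. The remaining assertions identify the exceptional cases.

*Proof of (ii).* Assume the two conditions. Almost surely one of the independent blocks $T_{(k+1)r}\cdots T_{kr+1}$ is positive. Right multiplication by a probability matrix without zero columns preserves positivity. So some $A(n)$ is positive, and $a(j)\ge\mu_n>0$ for each $j$. Conversely, a positive limit makes $A(n)$ positive for all large $n$. This gives both conditions, since a zero column of $T_1$ would persist in every $A(n)$. ∎

*Proof of (iii).* In the doubly stochastic case, the elements of each column of either product sum to $1$ and merge, so they tend to $1/D$.

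In general, almost surely every matrix $S$ in the support of the law of $T_1$ is a limit point of the sequence $T_n$. Indeed, independence makes the sequence visit infinitely often each set of positive probability in a countable base of open sets. If $B(n)\to B$ for such a sequence, then $B(n+1)=B(n)T_{n+1}$ gives $B=BS$ for every $S$ in the support. Averaging over $S$ gives $B=BJ=J$. Hence $J=JS$ for all these $S$, which says that they are doubly stochastic. ∎

*Proof of the converse.* The two products have the same law, so consider the left one. For some $m$, with positive probability, $|A_m(i,j)-A_m(1,j)|<1/D$ for all $i,j$. The first row has an element of size at least $1/D$, and on this event the column containing it is positive. There are finitely many columns, so (1) holds for one of them. ∎

The mechanism behind (i) is that the minimum of a column gains, on average, a fixed fraction of the gap. The elements themselves gain nothing on average, so whatever the minimum gains, the gap loses.

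The shortest earlier arguments that I know first prove a contraction for every sequence of matrices. Markov's method [2,5] bounds the new minimum from below and the new maximum from above, and subtracts the two bounds. Doeblin's method splits each factor into a matrix with equal rows and a remainder, and shows that the weight of the remainder is submultiplicative [6, Theorem 2.1 and Corollary 2.2]. In both methods one then estimates a product of random contraction factors.

Inequality (4) is the lower half of Markov's estimate, and it is not new. The simplification is that, by (3), this half suffices. The maximum, the decomposition and the product of random factors all drop out. Since the classical arguments are already short, the saving over them is a matter of a few steps. A vector conserved on average was also used by Touri and Nedić [13], in their study of ergodicity for independent random models.

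No generality is really lost in this way. If the elements have unequal averages, sum (4) over the columns $j$ before averaging. Since $\sum_jA_n(l,j)=1$, the same recursion follows for $g_n=1-\sum_j\langle\min_iA_n(i,j)\rangle$, which is one minus the average of Doeblin's coefficient.

The second result of [12], credited there mainly to Derrida, identifies the limit in the uniform case. It is also a special case of results of Van Assche [14] and of Chamayou and Letac [9].

**Proposition 2:** Let $D=2$, and let the independent matrices $T_k$ have rows $(x_k(1),1-x_k(1))$ and $(x_k(2),1-x_k(2))$, where $x_k(1)$ and $x_k(2)$ are independent and uniform in $[0,1]$. Then $a=a(1)$ has the density
$$
f(a)=6a(1-a),\qquad 0\le a\le 1. \tag{6}
$$

*Proof.* As in [9], it is enough to check that this law is invariant. Let $b$ have density $f$ and be independent of the matrices. The first component of $(b,1-b)T_1$ is $s+t$, where
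$$
s=b\,x_1(1),\qquad t=(1-b)\,x_1(2).
$$
Given $b$, the pair $(s,t)$ is uniform on a rectangle of area $b(1-b)$. So $(b,s,t)$ has the constant density $6$ on the region $0<s<b<1-t<1$. Integrating out $b$ leaves the density $6(1-s-t)$ on the triangle $s,t>0$, $s+t<1$. Therefore $u=s+t$ has density $6u(1-u)$.

Applying this to one factor at a time, the first component of $(b,1-b)A(n)$ has density $f$ for every $n$. By Proposition 1 it converges almost surely to $a$. ∎

The simulations in [12] show a decay rate that grows with $D$. When the rows of each matrix are independent, the equality of the distributions gives the mean square rate exactly. (Mean square analysis is standard for consensus algorithms [15].) Let $\sigma^2$ be the variance of one element, and let $z$ be a fixed row vector with zero sum and Euclidean length $|z|$. Each component of $zT_k$ has average $0$ and variance $\sigma^2|z|^2$, and $zT_k$ again has zero sum. Iterating from $z=(1,-1,0,\ldots,0)$ gives
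$$
\big\langle [A_n(1,j)-A_n(2,j)]^2\big\rangle=\frac2D\,(D\sigma^2)^n,\qquad n\ge1. \tag{7}
$$

In the simulated model, a row consists of $D$ independent uniform numbers $x_1,\ldots,x_D$ divided by their sum. As $D\to\infty$, the variable $Dx_1/\sum_i x_i$ tends to $2x_1$. It is at most $D$, and it exceeds $4$ only with exponentially small probability, so $D^2\sigma^2\to1/3$. The root mean square rate is therefore $\frac12\ln(3D)+o(1)$. At $D=99$ the leading term is about $2.85$. This is close to the value of about $3$ reported in [12], although that value refers to the mean absolute difference.

To summarize, for independent identically distributed probability matrices with identically distributed elements, the rows of both products merge exactly when (1) holds, and they then merge exponentially fast. The proof needs only that the elements of a column keep the average $1/D$ while their minimum rises according to (4). The resulting bound (5) on the rate need not be sharp. For independent rows, (7) gives the exact rate in mean square.

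**References**

[1] H. Furstenberg and H. Kesten, *Products of random matrices*, Ann. Math. Statist. **31**, 457 (1960).

[2] A. A. Markov, *Extension of the law of large numbers to dependent quantities*, Izv. Fiz.-Mat. Obshch. Kazan Univ. (2) **15**, 135 (1906).

[3] W. Doeblin, *Le cas discontinu des probabilités en chaîne*, Publ. Fac. Sci. Univ. Masaryk (Brno) **236**, 1 (1937).

[4] J. Hajnal, *Weak ergodicity in non-homogeneous Markov chains*, Proc. Cambridge Philos. Soc. **54**, 233 (1958).

[5] E. Seneta, *Non-negative Matrices and Markov Chains*, 2nd ed. (Springer, New York, 1981).

[6] S. Chestnut and M. E. Lladser, *Occupancy distributions in Markov chains via Doeblin's ergodicity coefficient*, arXiv:1003.2649.

[7] Ö. Stenflo, *Perfect sampling from the limit of deterministic products of stochastic matrices*, Electron. Commun. Probab. **13**, 474 (2008).

[8] M. Rosenblatt, *Products of independent identically distributed stochastic matrices*, J. Math. Anal. Appl. **11**, 1 (1965).

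[9] J.-F. Chamayou and G. Letac, *A transient random walk on stochastic matrices with Dirichlet distributions*, Ann. Probab. **22**, 424 (1994).

[10] S. McKinlay, *A characterisation of transient random walks on stochastic matrices with Dirichlet distributed limits*, arXiv:1212.4975.

[11] L. Bruneau, A. Joye and M. Merkli, *Infinite products of random matrices and repeated interaction dynamics*, Ann. Inst. H. Poincaré Probab. Statist. **46**, 442 (2010).

[12] X. R. Wang, *Asymptotic results on the product of random probability matrices*, J. Phys. A **29** (1996); posted on arXiv in March 1997.

[13] B. Touri and A. Nedić, *On ergodicity, infinite flow and consensus in random models*, arXiv:1001.1890.

[14] W. Van Assche, *Products of $2\times2$ stochastic matrices with random entries*, J. Appl. Probab. **23**, 1019 (1986).

[15] F. Fagnani and S. Zampieri, *Randomized consensus algorithms over large scale networks*, IEEE J. Sel. Areas Commun. **26**, 634 (2008).
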